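# Optimal-Transport Rigidity of Diffusion and Flow Models with Applications to Finite Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion and flow models carry Gaussian noise to data by a deterministic map, which was conjectured to be the optimal transport map. The conjecture holds for one-dimensional, Gaussian and spherically symmetric targets, and a counterexample shows that it can fail. However, it has remained unknown which targets have an optimal flow. In this paper, we determine them in every dimension, under a tail condition that covers all bounded and sub-Gaussian data. The flow is optimal on an interval of noise levels if and only if the target is a product of one-dimensional and spherically symmetric laws on orthogonal subspaces. For every other target, optimality fails outside a locally finite set of noise levels. The proof expands the flow at the noise end and shows that a single complex zero of the moment generating function forces a factor to split off. We also study the final noise-to-data map. It is suboptimal for almost every dataset of at least three points in dimension at least two. For affinely independent, equally weighted data, it is optimal exactly when the points form a regular simplex.

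## 1 Introduction

The probability-flow ODE of a diffusion model (Song et al., 2021) and the ODE learned by flow matching (Lipman et al., 2023) pair each noise vector with a data point. At the population optimum, this pairing depends only on the data distribution. Khrulkov et al. (2023) found it numerically very close to quadratic optimal transport and conjectured that the two agree. Kim and Milman (2012), who introduced the same map in analysis, had expected them to differ in general. The answer determines whether the latent code of a diffusion model is the least-cost one, and when training with optimal couplings (Pooladian et al., 2023) aims at a different map.

The difficulty is that the velocity is a gradient at every time, so no obstruction is visible in the velocity at a single instant. Optimality is lost only through composition, when Hessians at different times fail to commute. These Hessians are evaluated along trajectories that have no closed form.

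Earlier work is of three kinds, which Appendix A discusses further. *Sufficient conditions* (Kim and Milman, 2012; Khrulkov et al., 2023; Zhang et al., 2023) establish optimality for targets with special symmetry. *Counterexamples* (Tanana, 2021; Lavenant and Santambrogio, 2022) show that particular flows are not optimal. *Numerical tests* (Khrulkov et al., 2023; Wang et al., 2025) examine individual targets. To our knowledge, no characterization of the optimal cases was available, even in the plane.

In this paper, we show that the symmetric examples and their products are the only targets whose flow is optimal on an interval of noise levels. We make three contributions.

1. **Classification of optimal flows.** We give a necessary and sufficient condition on the target, valid in every dimension (Theorem 3.4). The target need not have a density or be in general position.
2. **An obstruction for finite datasets.** We give an explicit integral that must vanish if the noise-to-data map is optimal. It rules out almost every dataset and decides all affinely independent, equally weighted ones (Theorem 4.3).
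3. **Generic suboptimality.** The noise-to-data map is suboptimal on an open dense set of targets, both for bounded data and in the log-concave setting of Kim and Milman (Corollary 4.4).

## 2 Background

### 2.1 Flow Matching

Let $Z\sim\gamma:=\mathcal N(0,I)$ and $Y\sim\mu$ be independent vectors in $\mathbb R^d$. We assume throughout that

$$\mathbb E\exp(|Y|^{1+\delta})<\infty\quad\text{for some }\delta>0. \tag{1}$$

We call $\mu$ *sub-Gaussian* if $\mathbb E\exp(c|Y|^2)<\infty$ for some $c>0$.

Flow matching uses the interpolant $X_t=\alpha_tY+\beta_tZ$ and the velocity $\mathbb E[\dot\alpha_tY+\dot\beta_tZ\mid X_t=x]$. We take the usual schedules, for which $a=\alpha_t/\beta_t$ increases from $0$ to $\infty$. The probability-flow ODE of a diffusion model started from pure noise also has this form.

Dividing by $\beta_t$ and using $a$ as time removes the schedule. The interpolant becomes $aY+Z$, and the ODE becomes

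$$\frac{dW_a}{da}=m_a(W_a),\qquad m_a(w):=\mathbb E[Y\mid aY+Z=w]. \tag{2}$$

We write $\Psi_{a\to b}$ for its flow and set $\Psi_a:=\Psi_{0\to a}$. The *terminal map*

$$T:=\lim_{a\to\infty}\Psi_a/a$$

exists in $L^2(\gamma)$ and pushes $\gamma$ to $\mu$ (Appendix B.1).

To describe the posterior, define

$$M(s,\xi):=\mathbb E\exp\Big(\xi\cdot Y-\frac s2|Y|^2\Big),\qquad K:=\log M,\qquad C:=\nabla_\xi^2K.$$

Bayes' rule gives $m_a(w)=\nabla K(a^2,aw)$ and $\nabla m_a(w)=aC(a^2,aw)$. The matrix $C(a^2,aw)$ is the posterior covariance of $Y$.

### 2.2 Optimal Transport

A map is *optimal* if its mean squared displacement equals the squared Wasserstein distance $\mathcal W_2^2$ between its source and image laws. Suppose that both laws have finite second moments and the source has a density. Then a map is optimal if and only if it agrees almost everywhere with the gradient of a convex function (Brenier, 1991; Villani, 2003, Theorem 2.12).

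In particular, an optimal map is monotone on a set of full measure. A smooth optimal map whose source density is positive has a symmetric Jacobian everywhere. Positive rescalings of the input and output preserve optimality, so our results for (2) apply to every schedule.

## 3 Optimal-Transport Rigidity

In this section, we determine the targets whose flow maps are optimal. We first turn optimality into a commutation property along trajectories. We then pass to the noise end, where this property becomes two identities for the moment generating function. Finally, we use the zeros of that function to recover the target's structure.

### 3.1 Commutation along Trajectories

We say that $\mu$ has the *commutation property* if, for every $w\in\mathbb R^d$, the matrices

$$C\big(a^2,a\Psi_a(w)\big),\qquad a>0,$$

commute with one another. Equivalently, the posterior has fixed principal axes along each trajectory.

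**Proposition 3.1.** *Suppose that, for some $a_0\ge0$, the set of $b>a_0$ for which $\Psi_{a_0\to b}$ is optimal has an accumulation point in $(0,\infty)$. Then $\mu$ has the commutation property. If $\mu$ is sub-Gaussian, accumulation at $0$ also suffices.*

The commutation property still involves the unknown trajectories. The next step eliminates them.

### 3.2 Identities at the Noise End

We start a trajectory at $\xi/\varepsilon$ and observe it at time $\varepsilon r$. As $\varepsilon\to0$, the posterior converges to the exponential tilt of $\mu$ with parameter $r\xi$. Li et al. (2026) use this tilted-posterior limit to identify the fixed points of a sampler. Here we need both the limit and its first correction.

Let $k(r,\xi):=K(0,r\xi)$. With all spatial derivatives taken in $\xi$, which we suppress from the notation, define

$$H(r):=\nabla^2k(r),\qquad u(r):=\int_0^r\frac{\nabla k(q)}{q}\,dq-\nabla k(r),$$

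$$G(r):=-\tfrac12\Delta H(r)-H(r)^2+\big(u(r)\cdot\nabla\big)H(r).$$

**Proposition 3.2.** *If $\mu$ has the commutation property, then for all $\xi\in\mathbb R^d$ and $r,q>0$,*

$$[H(r),H(q)]=0, \tag{3}$$

$$[G(r),H(q)]+[H(r),G(q)]=0. \tag{4}$$

Identity (3) says that the tilted covariances commute along each ray. Identity (4) says that they continue to commute to the next order in the expansion.

### 3.3 Classification of Targets

We call $\mu$ *split* if there is an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_l$, with projections $P_j$, such that:

- the vectors $P_1Y,\dots,P_lY$ are independent;
- for each $j$, either $\dim V_j=1$, or $P_jY$ is spherically symmetric in $V_j$ about its mean.

Every Gaussian is split along its principal axes. For other targets, the next proposition produces one factor at a time.

**Proposition 3.3.** *Suppose that $\mu$ satisfies (3) and (4) and is not a possibly degenerate Gaussian. Then there is an orthogonal projection $P\ne0$ such that $PY$ and $(I-P)Y$ are independent. Moreover, either $P$ has rank one, or $PY$ is spherically symmetric in the range of $P$ about its mean.*

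The proof follows one complex zero of $r\mapsto M(0,r\xi)$ as $\xi$ varies. Identity (3) forces the reciprocal of this zero to be a constant multiple of a real function $f$ with $|\nabla f|=1$. Comparing pole orders in (4) then forces $f(\xi)=|P\xi|$. Induction on the dimension gives our main result.

**Theorem 3.4.** *Under (1), the following are equivalent.*

1. *The target $\mu$ is split.*
2. *The map $\Psi_{a\to b}$ is optimal for all $0\le a<b<\infty$.*
3. *For some $a_0\ge0$, the set of $b>a_0$ for which $\Psi_{a_0\to b}$ is optimal has an accumulation point in $(0,\infty)$.*

*In this case $T$ is optimal as well. For sub-Gaussian $\mu$, the accumulation point in statement 3 may also be $0$.*

The new implication is from statement 3 to statement 1. Optimality on an arbitrarily short interval of noise levels forces an exact product structure on the clean data.

## 4 Applications to the Noise-to-Data Map

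We now turn to the terminal map $T$, which is the subject of the original conjecture.

### 4.1 Smoothed Targets

Up to scaling, stopping the flow early gives the terminal map of a smoothed target. Theorem 3.4 therefore applies to kernel density estimates and other data with added Gaussian noise.

**Corollary 4.1.** *Suppose that $\mu$ is not split. The set of $\sigma>0$ for which the terminal map of $\mu*\mathcal N(0,\sigma^2I)$ is optimal is locally finite in $(0,\infty)$. If $\mu$ is sub-Gaussian, this set is also bounded.*

### 4.2 Finite Datasets

Let $\mu=\sum_{i=1}^Np_i\delta_{y_i}$, with distinct points and positive weights. In dimension at least two, a finitely supported spherically symmetric law is a point mass. Hence $\mu$ is split exactly when it is a rectangular grid with product weights in some orthonormal basis.

The unsmoothed terminal map requires a separate argument. Suppose that $y\mapsto\theta\cdot y$ is maximized over the dataset at exactly two points, labeled $y_1$ and $y_2$. Put

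$$e:=\frac{y_2-y_1}{|y_2-y_1|},\qquad \bar y:=\frac{p_1y_1+p_2y_2}{p_1+p_2},\qquad \Delta_i:=\theta\cdot(y_1-y_i),$$

and define the *edge imbalance*

$$B(\theta):=\int_0^\infty e\cdot\big(\nabla K(0,r\theta)-\bar y\big)\,dr
=\int_0^\infty\frac{\sum_{i\ge3}p_i\,e\cdot(y_i-\bar y)\exp(-r\Delta_i)}{p_1+p_2+\sum_{i\ge3}p_i\exp(-r\Delta_i)}\,dr. \tag{5}$$

**Proposition 4.2.** *If $B(\theta)\ne0$ for some such $\theta$, then $T$ is not monotone on any set of full measure. In particular, $T$ is not optimal.*

The imbalance measures how the other points bend the boundary between the seeds sent to $y_1$ and those sent to $y_2$. For an optimal map, that boundary is flat.

**Theorem 4.3.** *Let $d\ge2$ and $N\ge3$.*

1. *For any fixed weights and Lebesgue-almost every $(y_1,\dots,y_N)$, the map $T$ is not optimal.*
2. *For affinely independent points with equal weights, $T$ is optimal if and only if all pairwise distances are equal.*

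A regular simplex with $N\ge3$ is not split. Thus optimality of $T$ alone cannot replace statement 3 of Theorem 3.4.

### 4.3 Generic Targets

Let $\mathcal P_1$ be the set of probability laws on $[0,1]^d$. Let $\mathcal P_2$ be the set of probability laws with a log-concave density relative to $\gamma$. We equip both with the metric $\mathcal W_2$.

**Corollary 4.4.** *For $d\ge2$, the targets whose terminal map is not optimal form an open dense subset of each of $\mathcal P_1$ and $\mathcal P_2$.*

For the standard Gaussian source, this confirms Kim and Milman's expectation that the two maps differ in general.

## 5 Conclusion

We showed that a diffusion or flow model performs optimal transport over an interval of noise levels exactly when its target is split. We also showed that the noise-to-data map is generically suboptimal, and we identified the optimal cases among affinely independent, equally weighted datasets. Two questions remain. We do not know whether the tail condition (1) can be removed, and we have not classified all targets for which only the terminal map is optimal.

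## A Related Work

### A.1 Optimality of Probability Flows

**Sufficient conditions.** Kim and Milman (2012) observed that their heat-flow map is optimal when the Hessians commute along trajectories, as they do in one-dimensional and radial cases. Khrulkov et al. (2023) treated Gaussian targets, and Zhang et al. (2023) treated collinear data. The implication from statement 1 to statement 2 in Theorem 3.4 is essentially contained in these observations. Our contribution is the converse.

**Counterexamples.** Tanana (2021) gave a Gaussian counterexample with an anisotropic reference measure. The closest work is that of Lavenant and Santambrogio (2022), who treated the standard Gaussian reference. They derived a pointwise commutation condition from optimality along the flow and constructed a density that violates it. Proposition 3.1 is a global version of their necessary condition. We determine all targets satisfying (1) that have this global property.

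**Numerical tests.** Khrulkov et al. (2023) reported very small differences in transport cost. Wang et al. (2025) tested the symmetry of the Jacobian on small datasets and found violations for non-collinear ones. Our results concern exact optimality and are compatible with small cost gaps.

### A.2 Geometry of Flow Matching

Hertrich et al. (2025) study whether iterated rectification yields optimal transport. Tsimpos et al. (2026) study when independent endpoints admit straight trajectories. Straightness is a different property, since every one-dimensional flow map is optimal whether or not its trajectories have constant velocity.

Wan et al. (2025) show that, for finite data, trajectories well inside a Voronoi cell are eventually absorbed by its data point. We use a version of this fact in Proposition 4.2 and include its short proof. Step 4 of Proposition 3.3 is a variant of the classical argument that Euclidean isoparametric hypersurfaces are planes, spheres or cylinders (Segre, 1938).

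## B Proofs of Theoretical Results

Appendix B.1 collects the regularity facts that follow from (1). Each result is then recalled briefly before it is proved.

### B.1 Regularity Conditions

**The potential.** By (1), all exponential moments of $\mu$ are finite. Hence $K$ is smooth on $[0,\infty)\times\mathbb R^d$. Since $\partial_sM=-\frac12\Delta M$,

$$\partial_sK=-\tfrac12\big(\Delta K+|\nabla K|^2\big). \tag{6}$$

The function $M$ is holomorphic on $\{\operatorname{Re}s>0\}\times\mathbb C^d$. If $\mu$ is sub-Gaussian, it is also holomorphic across $s=0$. The function $M(0,\cdot)$ is entire of finite order, because $|\xi||y|\le|y|^{1+\delta}+|\xi|^{1+1/\delta}$.

**The flow.** For $s>0$, Jensen's inequality and completion of the square give

$$\xi\cdot\mathbb EY-\tfrac s2\mathbb E|Y|^2\le K(s,\xi)\le\frac{|\xi|^2}{2s}.$$

Since $K$ is convex in $\xi$, its gradient grows at most linearly, locally uniformly in $s>0$. Therefore $\Psi_{a\to b}$ exists for all $a,b>0$ and is real analytic in $b$ and the initial point.

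Solutions from $a=0$ exist locally by smoothness, and hence for all positive times. The identity $\Psi_b=\Psi_{1\to b}\circ\Psi_1$ shows that $\nabla\Psi_b(w)$ is analytic in $b>0$. For sub-Gaussian $\mu$, it is also analytic at $b=0$.

The laws of $aY+Z$ solve the continuity equation with velocity $m_a$, which is locally Lipschitz and integrable against these laws. They are therefore transported by its flow (Ambrosio et al., 2008, Proposition 8.1.8).

**The terminal map.** Along a trajectory,

$$\frac{d}{da}\frac{W_a}{a}=-\frac1{a^2}\,\mathbb E[Z\mid aY+Z=w]\Big|_{w=W_a}.$$

The right side has $L^2(\gamma)$ norm at most $\sqrt d/a^2$. Thus $T$ exists, has law $\mu$, and satisfies

$$\|T-\Psi_a/a\|_{L^2(\gamma)}\le\sqrt d/a. \tag{7}$$

### B.2 Commutation Identities

**Proposition 3.1 (restated).** *Optimality of $\Psi_{a_0\to b}$ on an accumulating set of times implies the commutation property.*

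*Proof.* Fix $w$. For $b>0$, put

$$J_b:=\nabla\Psi_{a_0\to b}(\Psi_{a_0}(w)),\qquad C_b:=C(b^2,b\Psi_b(w)).$$

The matrix $J_b$ is invertible, analytic in $b$, and symmetric whenever $\Psi_{a_0\to b}$ is optimal. By the identity theorem, it is symmetric for all $b>0$. In the sub-Gaussian case, this also applies to accumulation at $0$, which can occur only if $a_0=0$.

The variational equation is $J_b'=bC_bJ_b$. Since $J_b'$, $J_b$ and $C_b$ are symmetric, $C_b$ commutes with $J_b$. Hence so does $J_b'$.

Choose an open interval on which $J_b$ has its maximal number of distinct eigenvalues. There $J_b=\sum_i\lambda_iE_i$, with smooth eigenvalues and spectral projections. Differentiate $J_bE_i=\lambda_iE_i$ and multiply on the left by $E_j$, where $j\ne i$. This gives

$$(\lambda_i-\lambda_j)E_jE_i'=E_jJ_b'E_i=0.$$

Thus $(I-E_i)E_i'=0$, and transposition gives $E_i'(I-E_i)=0$. Differentiating $E_i^2=E_i$ gives $E_iE_i'E_i=0$. Therefore $E_i'=0$.

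So $J_b$ lies in the fixed commutative algebra spanned by the $E_i$, first on this interval and then, by analyticity, for all $b>0$. The same holds for $C_b=J_b'J_b^{-1}/b$. ∎

**Proposition 3.2 (restated).** *The commutation property implies (3) and (4).*

*Proof.* Fix $\xi$ and write $\Psi_{\varepsilon r}(\xi/\varepsilon)=\xi/\varepsilon+\varepsilon\zeta_\varepsilon(r)$. By (2),

$$\zeta_\varepsilon'(r)=\nabla K\big(\varepsilon^2r^2,\ r\xi+\varepsilon^2r\zeta_\varepsilon(r)\big),\qquad\zeta_\varepsilon(0)=0.$$

This equation is smooth in $\varepsilon$ up to $\varepsilon=0$. Hence, locally uniformly in $r$,

$$\zeta_\varepsilon(r)\to\zeta_0(r)=\int_0^r(\nabla K)(0,q\xi)\,dq=\int_0^r\frac{\nabla k(q)}q\,dq.$$

By hypothesis, the matrices

$$H_\varepsilon(r):=r^2C\big(\varepsilon^2r^2,\ r\xi+\varepsilon^2r\zeta_\varepsilon(r)\big),\qquad r>0,$$

commute with one another. Taylor's formula gives

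$$H_\varepsilon(r)=H(r)+\varepsilon^2\Big(r^4\partial_sC(0,r\xi)+(\zeta_0(r)\cdot\nabla)H(r)\Big)+o(\varepsilon^2).$$

By (6),

$$r^4\partial_sC(0,r\xi)=-\tfrac12\nabla^2\big(\Delta k+|\nabla k|^2\big)=-\tfrac12\Delta H-H^2-(\nabla k\cdot\nabla)H.$$

Therefore $H_\varepsilon=H+\varepsilon^2G+o(\varepsilon^2)$. The terms of order $1$ and $\varepsilon^2$ in $[H_\varepsilon(r),H_\varepsilon(q)]=0$ are (3) and (4). ∎

### B.3 Classification

**Proposition 3.3 (restated).** *A non-Gaussian target satisfying (3) and (4) has an independent orthogonal factor that is one-dimensional or spherically symmetric.*

*Proof.* Let $F(r,\xi):=M(0,r\xi)$. This function is entire in $(r,\xi)$ and satisfies $F(0,\xi)=1$.

**Step 1: a zero that moves analytically.** Suppose that $F(\cdot,\xi)$ has no complex zero for any real $\xi$. By Hadamard's theorem, a zero-free entire function of finite order is the exponential of a polynomial. By Marcinkiewicz (1939), a characteristic function of this form has an exponent of degree at most two. Every $\xi\cdot Y$ would then be Gaussian or constant, contrary to the hypothesis.

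Among all zeros $(r_0,\xi_0)\in\mathbb C\times\mathbb R^d$, choose one whose multiplicity $\nu\ge1$ in $r$ is smallest. Note that $r_0\ne0$. By the Weierstrass preparation theorem, near this point $F$ is a nonvanishing holomorphic function times a monic polynomial of degree $\nu$ in $r$. The coefficients of this polynomial are holomorphic in $\xi$.

For real $\xi$ near $\xi_0$, each root has multiplicity at least $\nu$. So the polynomial equals $(r-\rho(\xi))^\nu$, where $\rho$ is the mean of its roots and is holomorphic. This identity extends from real to complex $\xi$. With $z:=1/\rho$, we obtain

$$F(r,\xi)=(1-rz(\xi))^\nu\exp g(r,\xi) \tag{8}$$

near $(r_0,\xi_0)$, with $g$ holomorphic.

From now on, $\xi$ ranges over a small real ball $U$ around $\xi_0$. Since $F(r,c\xi)=F(cr,\xi)$, the function $z$ is locally homogeneous of degree one. Thus

$$\xi\cdot\nabla z=z\ne0,\qquad(\nabla^2z)\xi=0. \tag{9}$$

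**Step 2: the eikonal equation.** By (3), the real symmetric matrices $H(r,\xi)$, $r>0$, decompose $\mathbb R^d$ into joint eigenspaces. Let $\mathcal A(\xi)$ be the complex span of the orthogonal projections onto these eigenspaces. It is a commutative algebra.

For fixed $\xi$, the matrix $H=\nabla^2F/F-\nabla F\nabla F^\top/F^2$ is meromorphic in $r\in\mathbb C$, as are its $\xi$-derivatives. By the identity theorem, $H$ takes values in $\mathcal A(\xi)$ away from its poles. Near $r=1/z(\xi)$, equation (8) gives

$$H=-\frac{\nu r^2}{(1-rz)^2}\nabla z\nabla z^\top-\frac{\nu r}{1-rz}\nabla^2z+\nabla^2g.$$

Taking the leading coefficient and then the next one shows that $\nabla z\nabla z^\top$ and $\nabla^2z$ belong to $\mathcal A(\xi)$.

A rank-one element of $\mathcal A(\xi)$ is a multiple of the projection onto a one-dimensional joint eigenspace. Hence $\nabla z$ is a nonzero complex multiple of a real unit vector spanning such a space. In particular, $\nabla z^\top\nabla z\ne0$, and $(\nabla^2z)\nabla z=c\nabla z$ for a scalar $c$.

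Multiplying the last identity by $\xi^\top$ and using (9) gives $c=0$. So $\nabla z^\top\nabla z$ is a nonzero constant $\lambda^2$ on $U$. Define

$$f:=z/\lambda,\qquad n:=\nabla f,\qquad S:=\nabla^2f.$$

Then $n$ is a real unit vector, and $f=\xi\cdot n$ is real and nonzero. Choose the sign of $\lambda$ so that $f>0$. With $h:=n^\top Hn$, we have on $U$

$$Sn=S\xi=0,\qquad Hn=hn,\qquad nn^\top,\,S\in\mathcal A(\xi). \tag{10}$$

Put $\omega:=\lambda r/(1-\lambda rf)$. It has a simple pole at $r=1/z$ and satisfies $\nabla\omega=\omega^2n$. The expansion of $H$ becomes

$$H=-\nu\omega^2nn^\top-\nu\omega S+\nabla^2g. \tag{11}$$

**Step 3: comparison of pole orders.** We claim that $\nabla\operatorname{tr}S^2$ is parallel to $n$.

Fix $\xi\in U$ and a unit vector $e\perp n$ in a joint eigenspace at $\xi$. Such vectors span $n^\perp$. We treat $e$ as a constant vector. At the point $\xi$, write

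$$H(r)e=h_e(r)e,\qquad Se=\kappa e,\qquad D(r):=h(r)-h_e(r),\qquad\tau(r):=\operatorname{tr}\big(S\,\partial_eH(r)\big).$$

Differentiating $Hn=hn$ in a direction $x$ gives

$$(\partial_xH)n+HSx=(\partial_xh)n+hSx.$$

Its components along $e$ and $n$ are

$$e^\top(\partial_xH)n=\kappa D\,e\cdot x,\qquad\partial_xh=n^\top(\partial_xH)n. \tag{12}$$

The third derivatives of $k$ are symmetric, so (12) yields $\partial_eh=e^\top(\partial_nH)n=0$.

Applying the Laplacian to $Hn=hn$ gives

$$(\Delta H)n+2\sum_j(\partial_jH)\partial_jn+H\Delta n=(\Delta h)n+2S\nabla h+h\Delta n.$$

We take the component along $e$. Symmetry of third derivatives gives $\sum_je^\top(\partial_jH)\partial_jn=\tau$. Also $e^\top S\nabla h=\kappa\,\partial_eh=0$. Therefore

$$e^\top(\Delta H)n=D\,e\cdot\Delta n-2\tau. \tag{13}$$

Next we show that $\kappa\,e\cdot u(r)=0$. If $\kappa\ne0$, then $e\cdot\xi=e^\top S\xi/\kappa=0$. Consequently,

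$$\frac d{dr}\,\frac{e\cdot\nabla k(r)}r=\frac{e^\top H(r)\xi}{r^2}=\frac{h_e(r)\,e\cdot\xi}{r^2}=0.$$

So $e\cdot\nabla k(r)$ is a constant multiple of $r$, and the definition of $u$ gives $e\cdot u(r)=0$.

Combining this fact with (12), (13) and $e^\top H^2n=0$, we find

$$e^\top G(r)n=\tau(r)-\tfrac12D(r)\,e\cdot\Delta n.$$

The $(e,n)$ entry of (4) is $D(q)\,e^\top G(r)n=D(r)\,e^\top G(q)n$. The terms containing $\Delta n$ cancel, leaving

$$D(q)\tau(r)=D(r)\tau(q)\qquad(r,q>0). \tag{14}$$

We now evaluate both functions near the pole. Using (11), $\partial_e\omega=0$ and $Sn=0$, we obtain

$$D=-\nu\omega^2+O(|\omega|),\qquad\tau=-\nu\omega\operatorname{tr}(S\,\partial_eS)+O(1).$$

In particular, $D$ is not identically zero, so $D(q)\ne0$ for some $q>0$. By (14) and meromorphic continuation, $\tau$ is a constant multiple of $D$.

But $D$ has a double pole, whereas $\tau$ has at most a simple one. The constant must therefore be zero. Hence $\tau\equiv0$, and $\partial_e\operatorname{tr}S^2=2\operatorname{tr}(S\,\partial_eS)=0$. This proves the claim.

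**Step 4: a constant projection.** The function $\operatorname{tr}[(fS)^2]$ is homogeneous of degree zero, so its gradient is orthogonal to $\xi$. By Step 3, its gradient is also parallel to $n$. Since $\xi\cdot n=f>0$, the function equals a constant $c_0$ on $U$.

Differentiating $Sn=0$ gives $\partial_nS=-S^2$. Together with $\partial_nf=1$, this implies

$$f\,\partial_n\operatorname{tr}[(fS)^j]=j\big(\operatorname{tr}[(fS)^j]-\operatorname{tr}[(fS)^{j+1}]\big).$$

Taking $j=2$ and then $j=3$ shows that $\operatorname{tr}[(fS)^3]=\operatorname{tr}[(fS)^4]=c_0$. The symmetric matrix $(fS)^2-fS$ thus has squared Frobenius norm $c_0-2c_0+c_0=0$. So $fS$ is an orthogonal projection. Since $Sn=0$, the matrix

$$P:=fS+nn^\top=\nabla^2(f^2/2)$$

is a nonzero orthogonal projection as well.

Differentiating $P^2=P$ shows that $y^\top(\partial_xP)y'=0$ whenever $y,y'$ both lie in the range of $P$ or both lie in its kernel. This expression is symmetric in $(x,y,y')$, because $P$ is a Hessian. Among three vectors each taken from the range or the kernel, two come from the same space. Hence all derivatives of $P$ vanish, and $P$ is constant on $U$.

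**Step 5: the factor.** By (10), $P\in\mathcal A(\xi)$ and $P\xi=fn$. So $C(0,\xi)=H(1,\xi)$ commutes with both $P$ and $(P\xi)(P\xi)^\top$ for $\xi\in U$. By real analyticity, both relations hold on all of $\mathbb R^d$.

The first relation says that the mixed second derivatives of $K(0,\cdot)$ between the range and kernel of $P$ vanish. Thus

$$K(0,\xi)=K(0,P\xi)+K(0,(I-P)\xi),$$

and $PY$ is independent of $(I-P)Y$.

Let $K_V$ be the restriction of $K(0,\cdot)$ to the range $V$ of $P$. The second relation says that $\nabla^2K_V(\xi)\xi$ is parallel to $\xi$ for $\xi\in V$. The same is then true of

$$\nabla K_V(\xi)-\mathbb E[PY]=\int_0^1\nabla^2K_V(t\xi)\,\xi\,dt.$$

If $\dim V\ge2$, spheres in $V$ are connected, so $K_V(\xi)-\xi\cdot\mathbb E[PY]$ depends only on $|\xi|$. This is the cumulant generating function of $PY-\mathbb E[PY]$, which is therefore spherically symmetric. ∎

**Theorem 3.4 (restated).** *Being split, optimality of all flow maps, and optimality on an accumulating set of times are equivalent. They imply that $T$ is optimal.*

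*Proof.* Suppose that $\mu$ is split. Translating $\mu$ only translates the input and output of each flow map, so we may assume that $\mathbb EY=0$. Equation (2) then decouples over the spaces $V_j$.

On a one-dimensional factor, the flow map is increasing, because trajectories do not cross. On a spherically symmetric factor, it has the form $w\mapsto\varphi(|w|)w/|w|$ with $\varphi$ nonnegative and increasing. In both cases it is the gradient of a convex function. Summing these functions proves statement 2.

It follows that $\|\Psi_a/a-\mathrm{id}\|_{L^2(\gamma)}$ is the $\mathcal W_2$ distance from $\gamma$ to the law of $Y+Z/a$. Letting $a\to\infty$ and using (7) shows that $T$ is optimal.

Statement 2 clearly implies statement 3. By Proposition 3.1, statement 3 implies the commutation property. We show by induction on $d$ that this property forces $\mu$ to be split.

There is nothing to prove if $d\le1$ or if $\mu$ is Gaussian. Otherwise, Propositions 3.2 and 3.3 give an independent factor $PY$ of the required type. Independence makes the flow decouple and makes $C$ block diagonal. The law of $(I-P)Y$ on $\ker P$ thus inherits both (1) and the commutation property. It is split by induction, and hence so is $\mu$. ∎

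### B.4 Smoothed Targets

**Corollary 4.1 (restated).** *For a target that is not split, the smoothing levels with an optimal terminal map are locally finite. They are also bounded in the sub-Gaussian case.*

*Proof.* By Tweedie's formula, $X=W_a/a$, viewed as a function of $v=1/a^2$, solves

$$\frac{dX}{dv}=-\tfrac12\nabla\log\big(\mu*\mathcal N(0,vI)\big)(X).$$

Smoothing the target shifts $v$ by $\sigma^2$. Define $b=b(a)$ by $b^{-2}=a^{-2}+\sigma^2$. Then $(a/b)\Psi_b(w)$ solves (2) for the smoothed target and tends to $w$ as $a\to0$. By uniqueness, it is that target's flow.

Dividing by $a$ and letting $a\to\infty$ shows that the terminal map is $\sigma\Psi_{1/\sigma}$. Theorem 3.4 with $a_0=0$ gives both assertions. ∎

### B.5 Finite Datasets

**Proposition 4.2 (restated).** *If $B(\theta)\ne0$, then $T$ is not monotone on any set of full measure.*

*Proof.* Write $B=B(\theta)$, $\ell_i=e\cdot y_i$ and $p=p_1/(p_1+p_2)$. Note that $\ell_1<\ell_2$ and $\theta\cdot e=0$. Let $\Gamma$ be the standard normal distribution function, and put $x_*=\Gamma^{-1}(p)$. For a fixed real $c\ne-B$, consider the seeds

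$$w_{R,c}:=R\theta+(x_*+c/R)e.$$

We will show that, for all large $R$,

$$T=y_2\text{ a.e. near }w_{R,c}\ \text{ if }c>-B,\qquad T=y_1\text{ a.e. near }w_{R,c}\ \text{ if }c<-B. \tag{15}$$

**Step 1: reduction to two atoms.** Let $W_a=\Psi_a(w_{R,c})$. The velocity is bounded, so $W_a=R\theta+O(1+a)$. For $i\ge3$, the posterior odds of $y_i$ against $y_1$ are therefore

$$(p_i/p_1)\exp\big(-aR\Delta_i+O(a+a^2)\big).$$

Hence there is $\eta>0$ such that, for large $R$ and $0\le a\le A:=\eta R$, the posterior mass outside $\{y_1,y_2\}$ is $O(\exp(-\eta aR))$.

Let $m_a^0$ and $\psi_a$ be the velocity and flow for the one-dimensional target $p\delta_{\ell_1}+(1-p)\delta_{\ell_2}$. Conditionally on $Y\in\{y_1,y_2\}$, the posterior mean of $e\cdot Y$ is $m_a^0(e\cdot W_a)$. The variational equation gives

$$1\le\partial_x\psi_a\le\exp\big(a^2(\ell_2-\ell_1)^2\big).$$

**Step 2: the accumulated shift.** Put $\chi_a:=\psi_a^{-1}(e\cdot W_a)$. For $a\le A$,

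$$\frac{d\chi_a}{da}=\frac{e\cdot m_a(W_a)-m^0_a(e\cdot W_a)}{\partial_x\psi_a(\chi_a)}=O(\exp(-\eta aR)).$$

At $a=r/R$ with $r$ fixed, we have $aW_a\to r\theta$ as $R\to\infty$. The displayed derivative then tends to $e\cdot(\nabla K(0,r\theta)-\bar y)$. Dominated convergence in $r$ gives

$$\chi_A=x_*+\frac{c+B+o(1)}R.$$

The number $e\cdot W_A=\psi_A(\chi_A)$ is the quantile at level $\Gamma(\chi_A)$ of the mixture $p\,\mathcal N(A\ell_1,1)+(1-p)\,\mathcal N(A\ell_2,1)$.

If $c+B>0$, this level exceeds $p$ by an amount of order $1/R$. The mixture's distribution function is at most $p+\Gamma(-\sqrt R)$ at $A\ell_2-\sqrt R$, and its value at $A\ell_2$ tends to $(1+p)/2$. The quantile lies between these points for large $R$, so $e\cdot W_A/A\to\ell_2$. If $c+B<0$, the symmetric argument gives the limit $\ell_1$. Let $j\in\{1,2\}$ be the corresponding index.

The points $y_1$ and $y_2$ have the same component orthogonal to $e$. By Step 1, the orthogonal component of the velocity differs from it by $O(\exp(-\eta aR))$. Altogether,

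$$W_A/A\to y_j+\theta/\eta.$$

**Step 3: absorption.** For $t\ge0$ and $i\ne j$,

$$|y_j+t\theta-y_i|^2-|t\theta|^2=|y_j-y_i|^2+2t\,\theta\cdot(y_j-y_i)>0.$$

So the segment $L=[y_j,\,y_j+\theta/\eta]$ lies in the open Voronoi cell of $y_j$. Choose $\varrho>0$ so that its closed $2\varrho$-neighborhood also lies in that cell. On this neighborhood, $m_a(ax)\to y_j$ uniformly as $a\to\infty$.

Take $R$ so large that $W_A/A$ is at distance less than $\varrho$ from $L$, and $|m_a(ax)-y_j|<\varrho$ on the neighborhood for all $a\ge A$. The identity

$$\frac{W_a}a=\frac Aa\,\frac{W_A}A+\frac1a\int_A^am_b(W_b)\,db$$

expresses $W_a/a$ as a convex combination. Until $W_a/a$ leaves the $2\varrho$-neighborhood, it therefore stays within $\varrho$ of $L$. Hence it never leaves, and the same identity gives $W_a/a\to y_j$. By continuity of $\Psi_A$, this also holds for all seeds near $w_{R,c}$. This proves (15).

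**Step 4: failure of monotonicity.** Suppose that $T$ is monotone on a set of full measure, and let $c'<-B<c$. By (15), for all large $R$ and $R'$,

$$0\le(y_2-y_1)\cdot(w_{R,c}-w_{R',c'})=(\ell_2-\ell_1)\Big(\frac cR-\frac{c'}{R'}\Big).$$

If $B>0$, choose $c<0$, fix $R$, and let $R'\to\infty$. If $B<0$, choose $c'>0$, fix $R'$, and let $R\to\infty$. Either case is a contradiction. ∎

**Theorem 4.3 (restated).** *For $d\ge2$ and $N\ge3$, almost every dataset has a suboptimal terminal map. Among affinely independent, equally weighted datasets, the regular simplices are exactly the optimal cases.*

*Proof.* For almost every dataset, no three points are collinear. Its convex hull then has an edge containing exactly two data points. The vectors $\theta$ exposing this edge form a nonempty relatively open subset of $e^\perp$. One of them is therefore the projection of a rational vector onto $e^\perp$.

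There are countably many choices of the two labels and the rational vector. Fix one choice, with labels $1$ and $2$. Fix all points except $y_3$, and fix the component of $y_3$ orthogonal to $e$. This determines $\theta$ and all $\Delta_i$. If $\Delta_i>0$ for all $i\ge3$, then (5) is an affine function of $e\cdot y_3$ with positive slope, so it vanishes at only one value. Fubini's theorem and Proposition 4.2 prove the first assertion.

Now suppose that the points are affinely independent and equally weighted, and that $T$ is optimal. Label any three of them $y_1,y_2,y_3$. For each $t\ge1$, affine independence provides $\theta$ with $\Delta_2=0$, $\Delta_3=1$, and $\Delta_i=t$ for $i\ge4$. Proposition 4.2 gives $B(\theta)=0$. Letting $t\to\infty$ in (5), we obtain

$$0=e\cdot(y_3-\bar y)\int_0^\infty\frac{\exp(-r)}{2+\exp(-r)}\,dr.$$

Thus $y_3$ is equidistant from $y_1$ and $y_2$. Since the labeling was arbitrary, all pairwise distances are equal.

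Conversely, let the points form a regular simplex, translated to have mean zero. Reflection in $(y_i-y_j)^\perp$ preserves $\mu$, so this hyperplane is invariant under the flow. Trajectories therefore preserve the sign of $w\cdot(y_i-y_j)$ for every pair $i,j$.

The points have equal norms. Hence, for almost every $w$ and all $a>0$, the data point nearest to $\Psi_a(w)/a$ is the one maximizing $w\cdot y_i$. Along a subsequence, $\Psi_a(w)/a$ converges almost everywhere to the data point $T(w)$. So $T$ is the gradient of the convex function $w\mapsto\max_iw\cdot y_i$, and it is optimal. ∎

### B.6 Generic Targets

**Corollary 4.4 (restated).** *For $d\ge2$, suboptimality of $T$ is open and dense in both $\mathcal P_1$ and $\mathcal P_2$.*

*Proof.* **Openness.** Let $\mu_n\to\mu$ within either class, and suppose that each $\mu_n$ has an optimal terminal map. We have $\sup_n\int\exp(c|y|^2)\,d\mu_n<\infty$ for some $c>0$. For $\mathcal P_2$, this follows from Gaussian concentration for strongly log-concave laws and boundedness of the means.

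The velocities therefore converge locally uniformly on $[0,\infty)\times\mathbb R^d$, and the flows converge pointwise. Fatou's lemma and (7) give

$$\|\Psi_a/a-\mathrm{id}\|_{L^2(\gamma)}\le\mathcal W_2(\gamma,\mu)+\sqrt d/a.$$

Letting $a\to\infty$ shows that the terminal map of $\mu$ is optimal. The optimal targets thus form a closed set.

**Density.** Equally weighted datasets with at least three points are dense in $\mathcal P_1$. By Theorem 4.3, an arbitrarily small perturbation within the cube makes the terminal map suboptimal.

The class $\mathcal P_2$ is preserved by conditioning on a convex set of positive probability. It is also preserved by the smoothing $Y\mapsto(Y+\sigma Z)/\sqrt{1+\sigma^2}$, by Prékopa's theorem that marginals of log-concave functions are log-concave.

Given $\mu\in\mathcal P_2$, smooth it slightly to obtain full support, and then condition on a large simplex. This yields a law $\mu'\in\mathcal P_2$ that is arbitrarily close to $\mu$ and whose support is a $d$-dimensional simplex.

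The convex hull of the support of a bounded split law is a product of intervals and balls, and so is centrally symmetric. A simplex of dimension at least two is not centrally symmetric. Hence $\mu'$ is not split.

By Corollary 4.1, there are arbitrarily small $\sigma$ for which $\mu'*\mathcal N(0,\sigma^2I)$ has a suboptimal terminal map. Dilating this law by $(1+\sigma^2)^{-1/2}$ returns it to $\mathcal P_2$. It also dilates the terminal map by the same factor, which preserves suboptimality. ∎
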